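\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\p}{\mathrm{P}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\conp}{\mathrm{coNP}}
\newcommand{\sat}{\mathrm{SAT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\nsize}{\mathrm{nsize}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\step}[1]{\smallskip\noindent{\bf\boldmath #1}}

\begin{document}
\sloppy
\title{Opaque Backbones from Unstructured Hardness:\\[3pt]
\large Average-Case Circuit Hardness of NP Implies
$\p/\poly\neq\np/\poly\cap\conp/\poly$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hemaspaandra and Narv\'aez showed that if $\p\neq\np\cap\conp$, then an
easily recognized family of satisfiable formulas can have known
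backbones whose values are hard to compute. The usual evidence for that
hypothesis comes from highly structured problems such as factoring. We
show that in the nonuniform setting no such structure is needed. If some
NP problem is mildly hard on average for polynomial-size circuits under
the uniform distribution, or if there is a one-way function secure
against such circuits, then $\p/\poly\neq\np/\poly\cap\conp/\poly$.
Backbone values are then hard to compute on a family recognized by
polynomial-size circuits. We also derive the uniform separation
$\p\neq\np\cap\conp$, with no oracle, from three general assumptions: a
quasipolynomially secure injective one-way function, a standard
derandomization hypothesis, and the nonexistence of optimal proof
systems. Finally, large backbones can be always present and almost never
findable, on a family generated by small circuits, exactly if
$\np/\poly$ is hard on average.\\[5pt]
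Key Words: structural complexity theory, $\np\cap\conp$, backbones,
average-case complexity, one-way functions.
\end{abstract}

\section{Introduction}
A satisfiable formula may leave some of its variables no choice. Such
variables make up a backbone~\cite{MZKST,WGS}.

\begin{definition}
A set $S$ of variables of a satisfiable boolean formula $F$ is a
\emph{backbone} if all satisfying assignments of $F$ agree on $S$. Their
common restriction to $S$ is the \emph{value} of the backbone.
\end{definition}

In $(x_1\lor x_2)\land(x_1\lor\overline{x_2})$, for instance, $\{x_1\}$
is a backbone whose value is true, and $\{x_2\}$ is not a backbone.

Hemaspaandra and Narv\'aez~\cite{HN} used backbones to study whether
being certain that an object exists helps one to obtain it. Assuming
$\p\neq\np\cap\conp$, they built a polynomial-time recognizable family
of satisfiable formulas in which one named variable is always a
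backbone, yet its value cannot be computed in polynomial time. The
assumption is also necessary for this, since a satisfying assignment
certifies the value, whichever it is.

So their question comes down to why $\np\cap\conp$ should contain hard
problems. The familiar reasons are factoring, discrete logarithms, and
one-way permutations~\cite{Bra}. These leave open that opacity is a
peculiarity of a few algebraic problems. Does it follow from hardness of
a general kind, such as the existence of any one-way function? Fully
black-box constructions cannot establish this~\cite{BDV}, and the
positive answer of Ghosal et al.~\cite{GIKKLS} holds relative to a
random oracle.

We answer yes in the nonuniform setting. If $\np$ is even mildly hard on
average for circuits, then there is a total function that has small
nondeterministic circuits, whose complement also has them, and that has
no small deterministic circuits. The proof is not black-box. It attaches
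a candidate hard function to each false NP statement. If every candidate
is easy, then the circuits for the candidates serve as short refutations
of the statements. In that event the hard NP problem we began with has
small circuits of both nondeterministic kinds, and so is itself the
function we wanted.

This argument uses advice, and we do not prove that average-case
hardness alone gives $\p\neq\np\cap\conp$. We do prove that separation
from a quasipolynomially secure injective one-way function together with
two standard conjectures, one from derandomization and one from proof
complexity.

Section~\ref{s:results} contains the results and their proofs.
Section~\ref{s:related} compares them with earlier work and identifies
the techniques we have borrowed. Conclusions follow, and an appendix
constructs the hard functions that the proofs start from.

\section{Results}\label{s:results}
Section~\ref{ss:core} proves the nonuniform separation,
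Section~\ref{ss:uniform} removes the advice under stronger assumptions,
and Section~\ref{ss:freq} treats how often backbones are hard to find.

Circuits have fan-in two, and their size counts all gates, including
inputs. For a boolean function $f$, we write $\size(f)$ and $\nsize(f)$
for the least size of a deterministic and of a nondeterministic circuit
for $f$. A \emph{witness} is an accepting nondeterministic guess. Each
occurrence of $\poly(\cdot)$ stands for some fixed polynomial.

\subsection{Core Results}\label{ss:core}

\begin{definition}
$\np/\poly$ is \emph{hard on average} if there are a set
$B\in\np/\poly$ and a constant $e$ such that each polynomial-size
circuit family, for infinitely many $n$, errs about membership in $B$ on
at least an $n^{-e}$ fraction of $\bits^n$.
\end{definition}

This holds if some set in $\np$ is hard in the same sense. It also holds
if there is a one-way function secure against polynomial-size circuits;
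the appendix recalls the standard argument.

\begin{theorem}\label{t:main}
If $\np/\poly$ is hard on average, then
$\p/\poly\neq\np/\poly\cap\conp/\poly$.
\end{theorem}

The classes here consist of languages. There is no promise on the input.

\begin{theorem}\label{t:value}
If $\np/\poly$ is hard on average, then there is a set $A\in\p/\poly$,
$A\subseteq\sat$, such that:
\begin{enumerate}
\item One fixed variable $v$ forms a backbone of every $F\in A$.
\item No polynomial-size circuit family computes the value of that
backbone for all $F\in A$.
\end{enumerate}
\end{theorem}

Both follow from an unconditional statement about a single function.

\begin{theorem}\label{t:three}
There is a constant $a$ such that, for all integers $s,h\geq2$ and each
boolean function $f$ with $\nsize(f)\leq s$, at least one of the
following holds.
\begin{enumerate}
\item Some circuit of size at most $(sh)^a$ disagrees with $f$ on less
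than a $1/s$ fraction of the inputs.
\item $\nsize(\neg f)\leq(sh)^a$.
\item Some total function $u$ has $\nsize(u),\nsize(\neg u)\leq s^a$ and
$\size(u)>h$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{t:main} and~\ref{t:value}]
Suppose $\p/\poly=\np/\poly\cap\conp/\poly$. Then there is a constant
$\kappa$ such that, for all $m\geq2$ and all $u$,
\begin{equation}\label{e:collapse}
\nsize(u),\nsize(\neg u)\leq m\quad\Longrightarrow\quad
\size(u)\leq m^\kappa.
\end{equation}
Otherwise, take a counterexample for each $\kappa$. The corresponding
values of $m$ tend to infinity, so we may take them distinct. Pad each
counterexample to have $m$ inputs. Together they form a language in
$\np/\poly\cap\conp/\poly$ that is not in $\p/\poly$.

Let $B\in\np/\poly$, let $e$ be a constant, and let $f$ be the
characteristic function of $B$ on $\bits^n$. Take $s=n^{O(1)}$ with
$s\geq\max(\nsize(f),n^e)$, and apply Theorem~\ref{t:three} with
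$h=s^{a\kappa}$. By~(\ref{e:collapse}), case~3 is impossible, and case~2
gives $\size(f)\leq(sh)^{a\kappa}$. In both remaining cases a circuit of
size $n^{O(1)}$ errs on less than an $n^{-e}$ fraction of the inputs.
This proves Theorem~\ref{t:main}.

For Theorem~\ref{t:value} we use the construction of~\cite{HN}. Take
$B\in(\np/\poly\cap\conp/\poly)-\p/\poly$. Polynomial-size circuits map
$x$ to formulas $\phi_x$ and $\phi'_x$, not containing $v$, that are
satisfiable exactly if $x\in B$ and $x\notin B$, respectively. Make $x$
readable from $\phi_x$ by appending a tautological clause that spells it
out. Let $A$ consist of the formulas
$(v\land\phi_x)\lor(\overline v\land\phi'_x)$. One recognizes $A$ by
reading $x$ and recomputing the formula. Exactly one disjunct is
satisfiable, so $\{v\}$ is a backbone, and its value tells whether
$x\in B$.
\end{proof}

The proof of Theorem~\ref{t:three} needs three lemmas. Two distributions
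are \emph{$t$-indistinguishable} if the acceptance probabilities of each
circuit of size at most $t$ on them differ by at most $1/t$. A function
$g$ is \emph{$t$-hard} if, for uniform $x$, the pairs $(x,g(x))$ and
$(x,\text{a fair coin})$ are $t$-indistinguishable.

The first lemma is a single-length form of hardness amplification within
NP~\cite{OD,HVV}. The appendix proves it. Note that its bound on
$\nsize(g)$ does not depend on $t$.

\begin{lemma}\label{l:amp}
There is a constant $a_0$ with the following property. If $s,t\geq2$,
$\nsize(f)\leq s$, and each circuit of size at most $(st)^{a_0}$
disagrees with $f$ on at least a $1/s$ fraction of the inputs, then some
$t$-hard function $g$ has $\nsize(g)\leq s^{a_0}$.
\end{lemma}

The second lemma derives many $L$-bit strings from one seed, as in Nisan
and Wigderson~\cite{NW}. Given $L,T\geq2$, fix a prime $p\in[L,2L]$ and
put $d=Lp$. View a \emph{seed} $z\in\bits^d$ as an $L\times p$ table.
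For $0\leq j<T$, let $Q_j$ be the polynomial over $\mathrm{GF}(p)$ whose
coefficients are the binary digits of $j$. Given \emph{shifts}
$r_0,\ldots,r_{T-1}\in\bits^L$, define
\[
x_j=x_j(z)=(z_{i,Q_j(i)})_{0\leq i<L}\oplus r_j.
\]
For uniform $z$, each $x_j$ is uniform. Any two of them use at most
$\log_2T$ common positions of $z$.

\begin{lemma}\label{l:nw}
\begin{enumerate}
\item Let $\alpha,\alpha':\bits^L\to\bits^m$ be maps of any complexity,
possibly randomized, such that $(x,\alpha(x))$ and $(x,\alpha'(x))$ are
$t$-indistinguishable. Then, for all shifts, $(z,(\alpha(x_j))_{j<T})$
and $(z,(\alpha'(x_j))_{j<T})$ are $t/\poly(L,m,T)$-indistinguishable.
\item Let $Y\subseteq\bits^L$ have density at most $2/3$, and let
$T=2d$. For all but a $(8/9)^d$ fraction of the shift tuples, no seed
puts every $x_j$ in $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part~1, change $\alpha$ to $\alpha'$ one index at a time. At some
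index $j$ a distinguisher retains a $1/T$ share of its advantage. By
averaging, fix the positions of $z$ not used by $x_j$, and fix the coins
used at the other indices. Each other output now depends on at most
$\log_2T$ bits of $x_j$, so it can be read from a table. This gives a
distinguisher for a single pair, with $\poly(L,m,T)$ extra gates.

For part~2, fix $z$. Random shifts make the $x_j$ independent and
uniform. A union bound over $z$ gives $2^d(2/3)^{2d}=(8/9)^d$.
\end{proof}

The third lemma involves no computational assumption. Suppose a prover
sees a random string $b$ that the verifier does not see. The prover's
message includes a set $J$ of positions, and the message is
\emph{truthful} if $b_i=1$ for all $i\in J$. Thus ones can be exhibited
and zeros cannot, just as with the answers to NP questions. We adapt the
protocol of Feige, Lapidot, and Shamir~\cite{FLS} to this situation.

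\begin{lemma}\label{l:ones}
For $\nu\geq2$ and $R\geq1$ there are a length $M=R\cdot\poly(\nu)$ and
a deterministic prover and verifier, running in time $\poly(\nu,R)$, as
follows. Given a digraph $G$ on $\{1,\ldots,\nu\}$, a Hamiltonian cycle
of $G$, and $b\in\bits^M$, the prover outputs a truthful message. The
verifier sees only $G$ and the message.
\begin{enumerate}
\item All but a $2e^{-R/\poly(\nu)}$ fraction of the strings $b$ are
\emph{reliable}, meaning that the prover's message is always accepted
and that no truthful message is accepted for any non-Hamiltonian $G$.
\item If the bits of $b$ are independent and identically distributed,
with any bias, then the distribution of the prover's message does not
depend on which Hamiltonian cycle of $G$ it was given.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $W=12\nu^3$ and $K=288\nu^4$. Choose $q=2^{-\ell}$ with
$1/(24\nu^2W)<q\leq1/(12\nu^2W)$. Divide $b$ into $R$ rounds. A round
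has $\nu$ stacks, a stack has $K$ rows, a row has $W$ entries, and an
entry has $\ell$ bits. An entry is \emph{dead} if all its bits are zero.
A message \emph{shows} an entry by putting one of its positions in $J$.
A truthful message cannot show a dead entry.

Consider one round. Let $\tau_i$ be the index of the first row of stack
$i$ that has a dead entry, or $K$ if there is none. These rows form a
$\nu\times W$ matrix. The round is \emph{good} if each row of the matrix
has exactly one dead entry, and those entries lie in different columns.
For uniform $b$, a round fails to be good with probability at most
\[
\nu(1-q)^{WK}+\nu Wq+\nu^2/W\leq1/(4\nu).
\]
In a good round, number the $\nu$ columns with dead entries from left to
right. The dead entries then form the graph of a permutation $\sigma$.
By symmetry, $\sigma$ is uniform given the $\tau_i$ and the set of
columns. In particular, it is a single $\nu$-cycle with probability
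$1/\nu$.

\step{The verifier:} In each round the message must announce indices
$\tau'_1,\ldots,\tau'_\nu\in\{1,\ldots,K\}$, and must show every entry
of stack $i$ in the rows before row $\tau'_i$. It may also claim a
\emph{bonus}. To do so, it names $\nu$ columns of the matrix of
announced rows, and a digraph $\Gamma$ of one of two kinds:
\begin{itemize}
\item the graph of a permutation that is not a $\nu$-cycle, or
\item the graph $\pi(G)$, for a bijection $\pi$ given in the message.
\end{itemize}
It must then show all entries of that matrix outside the named columns,
and all entries of the named square submatrix that are not edges of
$\Gamma$. The round's score is $\sum_i\tau'_i$, plus one for a bonus.
Let $\mu$ be the mean of $\sum_i\tau_i$ for uniform $b$, which is easily
computed. The verifier accepts if the message obeys these rules and the
average score is at least $\mu+1-1/(2\nu)$.

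\step{The prover:} It announces $\tau'_i=\tau_i$ and shows each required
entry by its first one. It claims the bonus in exactly the good rounds,
naming the columns with dead entries. If $\sigma$ is not a $\nu$-cycle,
it uses $\Gamma=\sigma$. Otherwise it uses the unique $\pi$ with
$\pi(1)=1$ that carries its Hamiltonian cycle onto $\sigma$.

\step{Part 1:} The prover's score is
$\sum_i\tau_i+\mathbf 1[\text{good}]$, whose mean is at least
$\mu+1-1/(4\nu)$. Now let $G$ be non-Hamiltonian, and consider any
truthful message that obeys the rules. Necessarily $\tau'_i\leq\tau_i$
for each $i$. If one of these inequalities is strict, the score is at
most $\sum_i\tau_i$. Suppose none is strict, the round is good, and
$\sigma$ is a $\nu$-cycle. A bonus would require naming the columns with
dead entries and having $\sigma\subseteq\Gamma$, which neither kind of
$\Gamma$ allows. So the score is always at most
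\[
\textstyle\sum_i\tau_i+1-\mathbf 1[\text{good, and $\sigma$ is a
$\nu$-cycle}],
\]
whose mean is at most $\mu+1-3/(4\nu)$. This bound and the prover's
score depend only on the round's bits, and lie in $[0,\nu K+1]$.
Hoeffding's inequality gives part~1.

\step{Part 2:} The symmetry that makes $\sigma$ uniform holds for every
bias. The prover uses its cycle only when the round is good and $\sigma$
is a $\nu$-cycle. Given that event, the $\tau_i$, and the columns, $\pi$
is uniform among the bijections fixing~$1$, whichever cycle is used.
These data and $G$ determine which entries are shown. Finally, given
which entries are dead, the positions of the first ones in the other
entries are independent and identically distributed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:three}]
Let $t=(sh)^{a'}$ for a large constant $a'$, and take $a$ much larger
than $a'$. Assume that cases~1 and~3 fail. We will prove case~2.

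Lemma~\ref{l:amp} gives a $t$-hard $g$ with $\nsize(g)\leq\poly(s)$.
None of the polynomials written $\poly(s)$ below depends on $a'$. So we
can choose $a'$ such that each quantity $t/\poly(s)$ that appears
exceeds $100(h+\poly(s))$.

By $t$-hardness, $|\Pr[g=1]-1/2|\leq1/t$. Let $U_\beta$ be the uniform
distribution on $g^{-1}(\beta)$. Applying $t$-hardness to tests of the
form ``$D(x)=1$ and the last bit is $\beta$'' shows that $U_0$ and $U_1$
are each $\Omega(t)$-indistinguishable from uniform.

\step{Two disjoint sets that look alike:} By Lemma~\ref{l:nw}(2), fix
$T=\poly(s)$ shifts such that no seed makes $g(x_j)=1$ for all $j$. For
$\beta\in\bits$ let
\[
C_\beta=\{(z,w)\mid w\in\bits^T,\ g(x_j(z))=1\text{ for all $j$ with }
w_j\neq\beta\}.
\]
These sets have nondeterministic circuits of size $\poly(s)$, and the
choice of shifts makes them disjoint. A \emph{commitment to $\beta$} is
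the string $c=(z,(g(x_j)\oplus\beta)_{j<T})$ for a uniform seed $z$. It
lies in $C_\beta$. By Lemma~\ref{l:nw}(1), commitments to $0$ and to $1$
are $t/\poly(s)$-indistinguishable.

For an input $y$ of $f$ and a string $c$, consider the NP statement
\begin{equation}\label{e:or}
c\in C_0\quad\text{or}\quad c\in C_1\quad\text{or}\quad f(y)=1.
\end{equation}
The usual reductions turn it into a digraph $G(y,c)$, on a fixed number
$\nu=\poly(s)$ of vertices, that is Hamiltonian exactly if
(\ref{e:or}) holds. Circuits of size $\poly(s)$ compute this graph, and
turn a witness for any of the three disjuncts into a Hamiltonian cycle.

\step{Proofs that use a random string:} A \emph{reference string} is a
list of $M$ inputs of $g$, with $M$ as in Lemma~\ref{l:ones}. Let $b$ be
the list of their $g$-values. To prove $G$ Hamiltonian, send the message
of Lemma~\ref{l:ones}, and for each input indexed by $J$ send the least
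witness that its $g$-value is~$1$. The verifier also checks that it has
been given valid witnesses, which enforces truthfulness. For a uniform
reference string, $b$ is unreliable with probability at most
\[
\eta=2e^{-R/\poly(\nu)}+M/t.
\]

Fix $G$ and two of its Hamiltonian cycles. We claim that the two
resulting distributions of (reference string, proof) are
$t/\poly(s,R)$-indistinguishable. By Lemma~\ref{l:ones}(2), the message
has the same distribution in both, so condition on it. The message
depends on the reference string only through $b$. Hence, for either
cycle, the inputs indexed by $J$ are independent samples from $U_1$, and
are independent of the remaining inputs. Fix them and their witnesses.
The remaining inputs follow a mixture of products of copies of $U_0$ and
$U_1$. Replacing one factor at a time shows that any such mixture is
$t/\poly(s,R)$-indistinguishable from uniform. This proves the claim.

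\step{Proofs that use no random string:} Apply Lemma~\ref{l:nw}(2)
again. This time $L$ is the length of a reference string, $Y$ is the set
of reference strings whose $b$ is unreliable, and the number of shifts
is $T'=\poly(s,R)$. Choose $R=\poly(s)$ large enough that
$T'\eta\leq1/100$. Fix shifts such that every seed yields at least one
reference string outside $Y$.

A \emph{full proof} $\Pi$ consists of a seed $z'$ and one proof for each
of the $T'$ reference strings that $z'$ yields. The verifier $V(G,\Pi)$
accepts if all these proofs are accepted. It is a deterministic circuit
of size $\poly(s)$. The honest prover chooses $z'$ uniformly. We have
three facts.
\begin{enumerate}
\item[(a)] If $G$ is not Hamiltonian, then $V$ accepts no $\Pi$ at all.
\item[(b)] An honest full proof is accepted with probability at least
$0.99$.
\item[(c)] Honest full proofs made from two Hamiltonian cycles of the
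same $G$ are $t/\poly(s)$-indistinguishable.
\end{enumerate}
Here (a) holds by the choice of shifts, (b) by a union bound, and (c) by
Lemma~\ref{l:nw}(1) and the claim above.

\step{The candidate functions:} For each $y$ with $f(y)=0$, define
\[
u_y(c,\Pi)=1\iff V(G(y,c),\Pi)\text{ accepts and }c\in C_1.
\]
If $V$ accepts, then by (a) and~(\ref{e:or}), $c$ lies in exactly one of
$C_0$ and $C_1$. So for \emph{every} input $(c,\Pi)$,
\[
u_y(c,\Pi)=0\iff V(G(y,c),\Pi)\text{ rejects or }c\in C_0.
\]
Thus $\nsize(u_y),\nsize(\neg u_y)\leq\poly(s)\leq s^a$. Since case~3
fails, each $u_y$ has a circuit of size at most $h$.

\step{A circuit for $u_y$ is evidence that $f(y)=0$:} A \emph{sample}
$\omega$ consists of a uniform bit $\beta$, independent uniform seeds
$z$ and $z'$, the values of $g$ on all inputs derived from these seeds,
and the least witness for each value that is~$1$. Samples may be hard to
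generate. What matters is that their distribution does not depend on
$y$.

From any $y$ and $\omega$, a circuit of size $\poly(s)$ computes
$X(y,\omega)=(c,\Pi)$. Here $c$ is the commitment to $\beta$ with seed
$z$, and $\Pi$ is the honest full proof for $G(y,c)$ with seed $z'$,
made from the witness that $c\in C_\beta$. For a circuit $D$ of size at
most $h$, let
\[
\mathrm{acc}(y,D)=\Pr_\omega[D(X(y,\omega))=\beta].
\]
If $f(y)=0$ and $D$ computes $u_y$, then $\mathrm{acc}(y,D)\geq0.99$
by~(b).

If $f(y)=1$, we claim that $\mathrm{acc}(y,D)\leq0.6$ for every such
$D$. Fix a witness that $f(y)=1$, and make $\Pi$ from that witness
instead. By (c), applied for each fixed $\beta$ and $z$, the success
probability of $D$ changes by at most $0.01$. Next, by averaging, fix
$z'$ and the values and witnesses derived from it. These are independent
of $\beta$ and $z$. The proof $\Pi$ is now computed from $c$ alone, by a
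circuit of size $\poly(s)$. So we have a circuit of size $h+\poly(s)$
that guesses $\beta$ from a commitment to $\beta$. It succeeds with
probability at most $0.51$, which proves the claim.

\step{Checking the evidence:} There are $2^{\poly(s,h)}$ pairs $(y,D)$.
By Hoeffding's inequality and a union bound, one fixed list of
$\poly(s,h)$ samples estimates $\mathrm{acc}(y,D)$ to within $0.1$ for
all of them. Build this list into a nondeterministic circuit. On input
$y$, the circuit guesses $D$ and accepts if the estimate is at least
$0.8$. It accepts exactly if $f(y)=0$. Hence
$\nsize(\neg f)\leq(sh)^a$, which is case~2.
\end{proof}

\subsection{Removing the Advice}\label{ss:uniform}
The preceding proof uses advice for the function $g$, the shifts, the
false statement, and the list of samples. Under the following
assumptions all four uses can be removed.

\begin{theorem}\label{t:uniform}
Assume all of the following.
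\begin{enumerate}
\item Some polynomial-time computable family of injective maps
$\Phi:\bits^n\to\bits^{m(n)}$ is such that, for all large $n$, no
circuit of size $n^{\log n}$ inverts $\Phi$ on an $n^{-\log n}$ fraction
of its inputs.
\item For some $\epsilon>0$, some set in $\mathrm{DTIME}[2^{O(n)}]$
requires nondeterministic circuits of size $2^{\epsilon n}$ for all
large $n$.
\item There is no optimal propositional proof system, i.e., none whose
proofs are at most polynomially longer than those of each other system.
\end{enumerate}
Then $\np\cap\conp\not\subseteq\p/\poly$, and in particular
$\p\neq\np\cap\conp$.
\end{theorem}

These assumptions therefore imply the conclusions of Theorems 2.1--2.4
of~\cite{HN} exactly as stated there, with polynomial-time recognizable
families.

We use two known results. By Miltersen and Vinodchandran~\cite{MV},
assumption~2 gives a polynomial-time algorithm that maps $1^k$ to a
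\emph{hitting set}. This is a list of strings such that each
nondeterministic circuit of size at most $k$ that accepts at most half
of its inputs rejects a prefix of some listed string. In particular,
each promise problem with an Arthur--Merlin protocol is then solved by a
set in $\np$. By Kraj\'\i\v cek and Pudl\'ak~\cite{KP}, assumption~3
implies that for each refutation system there is a polynomial-time map
$1^n\mapsto\psi_n$ to unsatisfiable formulas whose shortest refutations
are not bounded in length by any polynomial in $n$.

The appendix proves the following replacement for Lemma~\ref{l:amp}.

\begin{lemma}\label{l:inj}
Under assumption~1 there are functions $g_n$ on $\poly(n)$ bits, given
by one polynomial-time witness relation, and a polynomial-time
computable $t(n)=n^{\omega(1)}$, such that for all large $n$:
\begin{enumerate}
\item $g_n$ is $t(n)$-hard.
\item The number of witnesses of a uniform input has variance at most
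$1$, and its mean $\zeta_n$ is computable in time $\poly(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:uniform}]
For large $n$, repeat the construction in the proof of
Theorem~\ref{t:three} with $g=g_n$. In~(\ref{e:or}), replace
``$f(y)=1$'' by ``$\psi$ is satisfiable,'' where $\psi$ is a formula of
length at most $n$.

\step{The shifts:} We follow Barak, Ong, and Vadhan~\cite{BOV}. Call a
shift tuple bad for commitments if some seed makes all $g(x_j)$ equal
to~$1$. For a fixed non-Hamiltonian $G$, call a shift tuple bad for $G$
if it lets some full proof be accepted. Each of these properties has a
nondeterministic circuit of size $\poly(n)$. By Lemma~\ref{l:nw}(2),
each holds for at most half of the tuples.

So commit once for each tuple in a hitting set, with independent seeds,
and let membership in $C_\beta$ require the old condition for every
component. Likewise, require one full proof for each tuple in a second
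hitting set. Then $C_0$ and $C_1$ are disjoint, and (a) holds.
Lemma~\ref{l:nw}(1) holds for all shifts, so the indistinguishability
claims lose only a further factor $\poly(n)$. Taking $R=n\cdot\poly(\nu)$
makes $\eta=n^{-\omega(1)}$, so (b) holds too.

Now $V$, $X$, and the witness relations for $C_0$ and $C_1$ are
computable in polynomial time. As before, there is an $n_0$ such that
the following holds whenever $n\geq\max(n_0,|\psi|)$. If $\psi$ is
unsatisfiable, then a circuit $D$ for $u_\psi$ has
$\mathrm{acc}(\psi,D)\geq0.99$. If $\psi$ is satisfiable, then each $D$
of size at most $\sqrt{t(n)}$ has $\mathrm{acc}(\psi,D)\leq0.6$.

\step{The samples:} We give an Arthur--Merlin protocol that, on input
$(1^n,\psi,D)$, accepts if $\mathrm{acc}(\psi,D)\geq0.99$ and rejects if
$\mathrm{acc}(\psi,D)\leq0.6$. One sample involves $N=\poly(n)$ inputs
of $g$, each of them uniform. Their total number of witnesses has mean
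$N\zeta_n$ and variance at most $N^2$.

Arthur chooses the bits and seeds for $k=10^6N^2$ independent samples.
Merlin lists distinct witnesses for each input involved. Arthur checks
them, and checks that there are at least $kN\zeta_n-k/100$ in all. He
builds the samples as if the lists were complete, and accepts if $D$
succeeds on at least a $0.8$ fraction of them.

By Chebyshev's inequality, with probability at least $0.99$ the true
number of witnesses is within $k/100$ of $kN\zeta_n$. In that event
complete lists pass the check. Moreover, any lists that pass omit at
most $k/50$ witnesses, and so corrupt at most a $0.02$ fraction of the
samples. With probability at least $0.99$, the true samples estimate
$\mathrm{acc}(\psi,D)$ to within $0.1$. So the protocol is correct. Let
$B'\in\np$ solve this promise problem.

\step{The false statement:} Define a refutation system as follows. A
refutation of $\psi$ is either its truth table, or consists of $1^n$
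with $n\geq\max(n_0,|\psi|)$, a circuit $D$ of size at most
$\sqrt{t(n)}$, and a witness that $(1^n,\psi,D)\in B'$. We have shown
that this system is sound. Let $\psi_1,\psi_2,\ldots$ be the hard
sequence for it that assumption~3 provides. Define $u_{\psi_i}$ using
$n=n_0+i+|\psi_i|$, and let
\[
B=\{(1^i,c,\Pi)\mid u_{\psi_i}(c,\Pi)=1\}.
\]
Each $\psi_i$ is unsatisfiable, so $B\in\np\cap\conp$. If
$B\in\p/\poly$, then $u_{\psi_i}$ has a circuit of size $i^{O(1)}$,
which is below $\sqrt{t(n)}$ for large $i$. That circuit yields a
refutation of $\psi_i$ of length $i^{O(1)}$, a contradiction.
\end{proof}

\subsection{Frequency of Hardness}\label{ss:freq}
Our proof does not give an efficient way to sample the hard instances
behind Theorem~\ref{t:value}. For the other problem studied
in~\cite{HN}, that of finding a large backbone known to exist, we can
make nearly every instance hard. We keep the constants 49\% and 2\% used
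there.

\begin{theorem}\label{t:freq}
$\np/\poly$ is hard on average if and only if there are an infinite set
$I$ of lengths, and polynomial-size circuits that map each
$z\in\bits^d$, $d\in I$, to a satisfiable formula $F_z$ from which $z$
can be read in polynomial time, such that:
\begin{enumerate}
\item Every $F_z$ has a backbone containing at least 49\% of its
variables.
\item Each polynomial-size circuit family, given $F_z$, outputs a
backbone containing at least 2\% of the variables for only a
$d^{-\omega(1)}$ fraction of the $z\in\bits^d$, as $d$ grows in $I$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose $\np/\poly$ is hard on average. By Lemma~\ref{l:amp} and
padding, for infinitely many $L$ there is a $t$-hard function $g$ on $L$
bits, with $\nsize(g)\leq\poly(L)$ and $t=L^{\omega(1)}$. Use the
strings $x_j$ of Lemma~\ref{l:nw} with $T=10^5d$. For large $L$ we have
$\Pr[g=0]\geq0.499$. For fixed $z$ and random shifts, the probability
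that fewer than $0.495T$ of the values $g(x_j)$ are zero is at most
$e^{-2(0.004)^2T}<2^{-d}$. Fix shifts for which this happens for no $z$.

Let $\phi_0,\ldots,\phi_{T-1}$ be formulas on disjoint variables, with
$\phi_j$ satisfiable exactly if $g(x_j)=1$. Let $F_z$ be
\[
\bigwedge_{j<T}\bigl((\overline{v_{j,1}}\land\cdots\land
\overline{v_{j,k}})\lor\phi_j\bigr),
\]
with a tautological clause spelling out $z$ appended. Choose
$k=\poly(L)$ so that the new variables $v_{j,i}$ are at least 99.5\% of
all variables. Setting them all to false satisfies $F_z$, so no other
variable is in a backbone. The variable $v_{j,i}$ is in a backbone
exactly if $g(x_j)=0$. This gives part~1.

A backbone containing 2\% of the variables identifies at least $0.02T$
indices $j$ with $g(x_j)=0$. If the values $g(x_j)$ were replaced by
fair coins independent of $z$, naming such indices would succeed with
probability at most $2^{-0.02T}$. By Lemma~\ref{l:nw}(1), the true
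success probability exceeds this by at most $d^{-\omega(1)}$. This gives
part~2.

Conversely, suppose $\np/\poly$ is not hard on average, and that the
formulas $F_z$ satisfy part~1. The question whether $F_z$ has a
satisfying assignment giving its $i$th variable the value $\beta$ is an
$\np/\poly$ question about $(z,i,\beta)$. Polynomial-size circuits
answer it with any prescribed inverse-polynomial error. There are only
polynomially many pairs $(i,\beta)$, so we can have all answers correct
for at least half of the $z$. Those answers give the largest backbone of
$F_z$, and part~2 fails.
\end{proof}

\section{Related Work}\label{s:related}
Borodin and Demers~\cite{BD} first used $\p\neq\np\cap\conp$ to obtain
recognizably satisfiable formulas that are hard to satisfy. Hemaspaandra
and Narv\'aez~\cite{HN} carried that idea over to backbones. Their
sequel~\cite{HN2} assumes only $\p\neq\np$, but concerns deciding
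whether a backbone exists.

Bitansky, Degwekar, and Vaikuntanathan~\cite{BDV} rule out fully
black-box constructions of hard languages in $\np\cap\conp$ from
injective one-way functions, even with indistinguishability obfuscation.
Our construction is outside that model, because it reduces a statement
about the circuit for $g$ to Hamiltonicity.

The closest positive result we know is that of Ghosal et
al.~\cite{GIKKLS}: if $\mathrm{UP}\not\subseteq\mathrm{RP}$, then
$\p\neq\np\cap\conp$ relative to a random oracle. They make a promise
problem total by attaching a proof from an unbounded prover, and they
too work with hidden bits that bind the prover in only one direction. We
take both ideas from them. Their hardness assumption is worst-case,
whereas ours is average-case; our conclusions involve no oracle. For
recent work on total search problems relative to a random oracle, see
Fleming et al.~\cite{Fle}.

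Hub\'a\v cek, Naor, and Yogev~\cite{HNY} derived hard total
\emph{search} problems from average-case hardness of NP, using advice or
derandomization. Theorem~\ref{t:freq} is a counterpart of their argument
for negative instances. A hard language in $\np/\poly\cap\conp/\poly$
requires more than totality, since all certificates for an input must
agree on the answer.

Several further ingredients are borrowed.
\begin{itemize}
\item The hidden-cycle protocol, and the use of an extra disjunct as
in~(\ref{e:or}), are due to Feige, Lapidot, and Shamir~\cite{FLS}.
Keeping a prover honest by counting its witnesses goes back at least to
Feigenbaum and Fortnow~\cite{FF}.
\item Shifting is due to Lautemann~\cite{Lau}, and Dwork and
Naor~\cite{DN} applied it to proof systems. Ball, Dachman-Soled, and
Kulkarni~\cite{BDK} combined it with Nisan--Wigderson designs to
accommodate inefficient provers. Our passage to full proofs follows
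them.
\item Taking the extra disjunct to be a false statement that is hard to
refute appears in Kuykendall and Zhandry~\cite{KZ} and in
Ilango~\cite{Ila}, who uses the nonexistence of optimal proof systems
for this purpose. Their method can also turn hard promise problems into
total ones. It assumes noninteractive witness-indistinguishable proofs
with efficient provers, which are not known to follow from one-way
functions.
\end{itemize}
What we add is a proof system based on average-case hardness alone,
whose prover is efficient once given a sample that is independent of the
statement. That independence is what allows a circuit for $u_y$ to be
tested. Choosing the false statements from $f$ itself then removes the
need, in Theorem~\ref{t:main}, for any assumption about hardness of
refutation. To our knowledge, Theorems~\ref{t:main}, \ref{t:three},
and~\ref{t:uniform} are new.

\section{Conclusions}
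For circuits, the opacity of backbones does not depend on factoring or
on any other particular problem. It follows from mild average-case
hardness of NP, because that hardness already separates $\p/\poly$ from
$\np/\poly\cap\conp/\poly$. Under the three assumptions of
Theorem~\ref{t:uniform}, the separation is uniform. We leave open
whether fewer assumptions suffice in the uniform case, whether the hard
instances can be made efficiently samplable, and whether
$\np\not\subseteq\p/\poly$ suffices in Theorem~\ref{t:main}.

\appendix
\section*{Appendix: Construction of the Hard Functions Used in
Section~\ref{s:results}}

\begin{proof}[Proof of Lemma~\ref{l:amp}]
The method is that of~\cite{OD,HVV}. Since $\size(f)\leq2^{O(s)}$, the
hypothesis implies $\log t=O(s)$. First make $f$ exactly balanced, by
passing to the function that maps $(0,x)$ to $f(x)$ and maps $(1,x)$ to
$1$ exactly if $x<|f^{-1}(0)|$. Small circuits err on at least a
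$\delta=1/(2s)$ fraction of its inputs. We call this function $f$ from
now on, and put $\chi=2f-1$.

Impagliazzo's hard-core lemma~\cite{Imp} says the following. If all
circuits of size $S$ err on a $\delta$ fraction of the inputs, then for
each $\gamma\in(0,1)$ there is a function $H$ with values in $[0,1]$ and
$\E H\geq\delta$, such that $|\E[H\chi(-1)^D]|\leq\gamma$ for all
circuits $D$ of size at most a constant times $\gamma^2\delta^2S$. We
will take $\gamma=1/\poly(s,t)\leq\delta/2$. Scale $H$ down on one of
$f^{-1}(0)$ and $f^{-1}(1)$ to make $\E[H\chi]=0$. Then
$\E H\geq\delta/2$, and the correlations are at most $2\gamma$.

Let $\tilde f(x)$ be a fair coin with probability $H(x)$, and $f(x)$
otherwise. A test $D$ distinguishes $(x,f(x))$ from $(x,\tilde f(x))$
with advantage $\frac12|\E[H\chi\,(D(x,1)-D(x,0))]|=O(\gamma)$. The bias
$\xi(x)=\E[2\tilde f(x)-1\mid x]=(1-H(x))\chi(x)$ has mean zero and
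second moment $v\leq1-\delta/2$.

The majority of three independent copies has bias
$(\xi_1+\xi_2+\xi_3-\xi_1\xi_2\xi_3)/2$, with mean zero and second
moment $(3v+v^3)/4$. While $v\geq1/2$, this step multiplies $1-v$ by at
least $19/16$. So a majority tree of depth $O(\log s)$ reaches
$v\leq1/2$. Let $f_1$ be the conjunction of $w$ such trees on disjoint
inputs, with $f$ at the leaves. Let $\tilde f_1$ be the same with
$\tilde f$ at the leaves. Then $\pi(x)=\Pr[\tilde f_1(x)=1\mid x]$
satisfies $\E\pi=2^{-w}$ and $\E\pi^2\leq(3/8)^w$.

Let $L$ be the input length of $f_1$, and let $T=\lceil2^w\ln2\rceil$.
Use the strings $x_j$ of Lemma~\ref{l:nw} with shifts $r_j=r\cdot j+r'$,
computed in $\mathrm{GF}(2^L)$. Define
\[
g(z,r,r')=\bigvee_{j<T}f_1(x_j),\qquad
\tilde g(z,r,r')=\bigvee_{j<T}\tilde f_1(x_j).
\]
The trees are monotone and a circuit can guess $j$, so
$\nsize(g)\leq\poly(s,w)$. Given the input, $\tilde g$ is zero with
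probability $\prod_j(1-\pi(x_j))$. This differs from $1/2$ by at most
$\sum_j\pi(x_j)^2+|\sum_j\pi(x_j)-\ln2|$. The $x_j$ are pairwise
independent and uniform, so that bound has mean $O((3/4)^{w/2})$. Choose
$w=O(\log t)=O(s)$ to make the mean at most $1/(2t)$.

Finally, replace $f$ by $\tilde f$ in $f_1$ one leaf at a time, and then
apply Lemma~\ref{l:nw}(1) for each fixed $r$ and $r'$. The losses are
$\poly(s,t)$. So for suitable $\gamma$ and $a_0$, the pairs (input, $g$)
and (input, $\tilde g$) are $2t$-indistinguishable. Hence $g$ is
$t$-hard.
\end{proof}

\begin{proof}[Proof that one-way functions give average-case hardness]
This is the hashing argument of Impagliazzo and Levin~\cite{IL}. Suppose
$\np/\poly$ is not hard on average, and let $\Phi$ be polynomial-time
computable on $\bits^n$. Choose $j\in\{0,\ldots,n\}$ such that
$Y=\{y\mid2^{j-1}<|\Phi^{-1}(y)|\leq2^j\}$ contains $\Phi(x)$ with
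probability at least $1/(n+1)$. Let $\alpha$ and $\alpha'$ be random
affine maps over $\mathrm{GF}(2)$, with $j+2$ and $n-j+2$ output bits.
Call $(\alpha,\alpha',w,w')$ \emph{isolating} if exactly one $x$ has
$\alpha(x)=w$ and $\alpha'(\Phi(x))=w'$, and that $x$ has
$\Phi(x)\in Y$.

Each $x\in\Phi^{-1}(Y)$ shares its pair of hash values with another
input with probability at most $1/4+1/16$. So at least a $1/(32(n+1))$
fraction of the tuples are isolating. Whether some matching $x$ has
$i$th bit $1$ is an $\np/\poly$ question. Hence polynomial-size circuits
recover $x$ for at least half of the isolating tuples. Given $y$, choose
$\alpha,\alpha',w$ at random, put $w'=\alpha'(y)$, and run those
circuits. Each isolating tuple arises, together with its own $y$, with
at least its uniform probability. So we invert $\Phi$ with probability
$\Omega(1/n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:inj}]
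Take an easily computed integer $\rho=\Theta(\log^{3/2}n)$, and put
$\lambda=2^\rho$ and $m=m(n)$. Compute an integer $\theta$ within $1$ of
$\lambda2^{m-n}\ln2$. An input of $g_n$ is a pair of polynomials of
degree at most $n$, namely $P$ over $\mathrm{GF}(2^m)$ and $Q$ over
$\mathrm{GF}(2^n)$. A witness is an $x\in\mathrm{GF}(2^n)$ that meets
two conditions: $P(\Phi(x))<\theta$ as an integer, and the first $\rho$
bits of $Q(x)$ are zero.

Let $Z$ be the number of witnesses. Since $\Phi$ is injective, the
events ``$x$ is a witness'' are $(n+1)$-wise independent. So $Z$ has
mean $\zeta_n=\theta2^{n-m}/\lambda=\ln2+O(1/\lambda)$ and variance at
most~$1$. This is part~2.

For $j<n$, let $\mathcal D_j$ be the distribution obtained by choosing
distinct uniform points $x_1,\ldots,x_j$, and then choosing $(P,Q)$
conditioned on all of them being witnesses. We claim that a circuit $D$
of size at most $\lambda$ distinguishes $\mathcal D_j$ from uniform with
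advantage $O(n/\sqrt\lambda)$.

\step{Removing the conditions on $Q$:} Remove them in the order
$x_j,\ldots,x_1$. Suppose that removing the one at $x=x_i$ changes the
acceptance probability by more than $1/\lambda$. Fix the other points by
averaging. Then $P$ can be sampled from $\Phi(x)$ by interpolation. Let
$U$ be the $\mathrm{GF}(2)$-space of those $Q$ that meet the conditions
at $x_1,\ldots,x_{i-1}$. The change is a sum of $\lambda-1$ terms
\[
\E_{x,P}\,\E_{Q\in U}\bigl[D(P,Q)(-1)^{\mathrm{Tr}(\alpha Q(x))}\bigr]
\]
with $\alpha\neq0$, where $\mathrm{Tr}$ is the field trace. So for some
$\alpha$, the inner expectation has absolute value at least
$\lambda^{-2}/2$ with probability at least $\lambda^{-2}/2$.

The Goldreich--Levin algorithm~\cite{GL} lists, with probability at
least $1/2$ and in time $\poly(n,\lambda)$, all linear functionals on
$U$ that have such a correlation with $D(P,\cdot)$. Evaluate the
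functional $Q\mapsto\mathrm{Tr}(\alpha Q(x))$ on the polynomials
$cX^k\prod_{l<i}(X-x_l)\in U$, for $k\in\{0,1\}$ and $c$ in a basis of
the field. This determines $\alpha x^k\prod_{l<i}(x-x_l)$ for both $k$,
and the ratio is $x$. We have inverted $\Phi$ with size $\lambda^{O(1)}$
and probability $\lambda^{-O(1)}$, contrary to assumption~1.

\step{Removing the conditions on $P$:} Given the conditions at
$x_1,\ldots,x_{i-1}$, let $Z'$ count the other points that meet the
condition on $P$. It is a sum of pairwise independent indicators, with
mean $\Omega(\lambda)$. Imposing the condition at a random $x_i$
multiplies the density of $P$ by $Z'/\E Z'$. This changes the
distribution by $O(1/\sqrt\lambda)$ in total variation, and the claim
follows.

\step{Inclusion--exclusion:} For $j\leq n$ put $b_j=\E\binom Zj\leq1/j!$.
The density of $\mathcal D_j$ with respect to uniform is
$\binom Zj/b_j$. Also,
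\[
\Bigl|\mathbf 1[Z=0]-\sum_{j<n}(-1)^j\binom Zj\Bigr|\leq\binom Zn.
\]
Comparing with fully independent events gives
$\Pr[Z=0]=(1-\zeta_n2^{-n})^{2^n}+O(1/n!)=1/2+O(1/\lambda)$. Multiplying
by $D$ and using the claim gives
$\E[D\cdot\mathbf 1[Z=0]]=\frac12\E D+O(n/\sqrt\lambda)$. So $g_n$ is
$t(n)$-hard for $t(n)=2^{\lfloor\rho/3\rfloor}$ and all large $n$.
\end{proof}

\end{document}
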